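\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,bm,dsfont}
\usepackage[inline]{enumitem}
\DeclareMathOperator{\prob}{Pr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}

\begin{document}
\title{A Short Proof of the Error Bounds for Bayesian Crowdsourcing with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error Bounds for Bayesian Crowdsourcing with Constraints}
\institute{}
\maketitle

\begin{abstract}
Variational Bayes can fuse the noisy labels of a crowd while taking into account must-link and cannot-link constraints between data. Traganitis and Giannakis bounded the label and parameter errors of every iterate of this method. This work gives a short proof of their theorem that covers the constrained and unconstrained algorithms together, and whose only imported probabilistic tool is Bernstein's inequality. The proof also halves the leading terms of the confusion matrix bound, and repairs three steps of the original argument.
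\end{abstract}

\section{Introduction}
Labels collected from a crowd are noisy, and the reliability of those who supply them is seldom known. Aggregation algorithms therefore alternate between estimating the labels and estimating the annotators. Since each estimate feeds the other, an analysis must track how errors travel between them.

Traganitis and Giannakis~\cite{TG} carried out such an analysis for a variational algorithm that also accepts pairwise constraints. Their main result is \cite[Thm.~2]{TG}, and its special case without constraints is \cite[Thm.~1]{TG}. The proof consists of nine lemmata, and takes its main concentration estimates from \cite[Lemma~10]{ZCZJ}.

The present work shortens this argument through two observations. First, a posterior mean is a ratio of weighted counts, but after the true value is subtracted its numerator is, apart from the prior, a single sum with coefficients in $[-1,1]$. One inequality for such sums then replaces the four parameter lemmata of~\cite{TG}. Second, a log-likelihood ratio $X$ satisfies $\E[e^{-X}]=1$, which bounds its second moment by a multiple of its mean. Bernstein's inequality then supplies all the concentration that is needed. The contributions are:
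\begin{enumerate*}
\item[(i)] a sharper bound for one iteration, with a self-contained proof, in Thm.~\ref{thm:step};
\item[(ii)] a derivation from it of both theorems of~\cite{TG}, in Thm.~\ref{thm:main}; and
\item[(iii)] examples showing why three choices made in the supplement of~\cite{TG} must be adjusted.
\end{enumerate*}

\smallskip
\noindent\textbf{Notation:} Vectors are bold and sets are calligraphic. We write $\ind(\cdot)$ for an indicator, $\mathrm{KL}$ for the Kullback--Leibler divergence, $\psi$ for the digamma function, and $[x]_+:=\max\{x,0\}$. The \emph{mass} of a Dirichlet distribution $\mathrm{Dir}(\bm\alpha)$ is $\bar\alpha:=\sum_k\alpha_k$. We set $\ln x:=-\infty$ for $x\le0$. An upper bound is read as $+\infty$ if its denominator is not positive, or if it is computed from an infinite bound.

\section{Problem formulation and preliminaries}
There are $N$ data, $K\ge2$ classes, and $M$ annotators. Datum $n$ has label $y_n$, with $\prob(y_n=k)=\pi_k^*\ge\rho_\pi>0$. Annotator $m$ returns $\check y_n^{(m)}\in\{0,\ldots,K\}$, where $0$ stands for no response. Given $y_n$, the responses are independent, and
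\[
\prob(\check y_n^{(m)}=k'\mid y_n=k)=\mu_m\gamma_{k,k'}^{*(m)},\qquad k'=1,\ldots,K .
\]
Here $\mu_m\in(0,1]$ is the response probability, and the row $\bm\gamma_k^{*(m)}$ of the confusion matrix is a probability vector with entries at least $\rho_\gamma>0$. Different data, together with their responses, are i.i.d. Let $\delta_{n,k'}^{(m)}:=\ind(\check y_n^{(m)}=k')$ and $\bar\delta_n^{(m)}:=\ind(\check y_n^{(m)}\ne0)$. Finally, let $L:=\ln(1/\rho_\gamma)$, and note that $L\ge\ln2$.

\subsection{Prior works}
The model and its EM algorithm are due to Dawid and Skene~\cite{DS}. A Bayesian version appears in~\cite{KG}, its variational updates in~\cite{SRPS}, and the constrained algorithm in~\cite{TG}; see~\cite{survey} for a survey. Guarantees for iterates are also available for Lloyd's algorithm in crowdsourcing~\cite{LZ} and for mean-field community detection~\cite{ZZ}, but these concern different updates. We know of no proof of the present bounds other than that of~\cite{TG}.

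Several ideas below are borrowed. The plan of fixing one event of high probability and analyzing both steps deterministically on it comes from the study of EM by Zhang, Chen, Zhou and Jordan~\cite{ZCZJ}. So does the tail bound for \eqref{eq:llr}, which is reproved here. The use of digamma estimates and the log-odds treatment of constraints follow~\cite{TG}. Bounds on the second moment of a log-likelihood ratio by its mean are classical, see e.g.~\cite{YB}, and centering the numerator is the usual way to study a ratio estimator~\cite{Cochran}. What this work adds is the shorter argument assembled from these tools, and the sharper and corrected bounds.

\section{Variational inference for crowdsourcing}
The class probabilities $\bm\pi$ and the rows $\bm\gamma_k^{(m)}$ have independent priors $\mathrm{Dir}(\bm\alpha_0)$ and $\mathrm{Dir}(\bm\beta_{0,k}^{(m)})$. Iterate $t$ consists of label distributions $q_{t,n}(k):=q_t(y_n=k)$, and of a factor for each parameter vector. Expectation under these factors is denoted by $\E_t$. For $t\ge1$, the unconstrained E-step sets $q_{t,n}(k)\propto\exp u_{t,n}(k)$, where
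\[
u_{t,n}(k):=\E_{t-1}[\ln\pi_k]+\sum_{m,k'}\delta_{n,k'}^{(m)}\,\E_{t-1}[\ln\gamma_{k,k'}^{(m)}].
\]
The M-step returns the factors $\mathrm{Dir}(\bm\alpha_t)$ and $\mathrm{Dir}(\bm\beta_{t,k}^{(m)})$, with
\begin{equation}\label{eq:M}
\alpha_{t,k}=\alpha_{0,k}+\sum_nq_{t,n}(k),\qquad
\beta_{t,k,k'}^{(m)}=\beta_{0,k,k'}^{(m)}+\sum_nq_{t,n}(k)\,\delta_{n,k'}^{(m)}.
\end{equation}
Their masses are at least $a:=N+\bar\alpha_0$ and $b:=\min_{m,k}\bar\beta_{0,k}^{(m)}$, respectively. The initial factors may be point estimates or Dirichlet distributions. If an initial Dirichlet factor has a smaller mass, $a$ or $b$ is lowered to that value.

\section{Constrained crowdsourcing}
Let $w_{n,n'}=w_{n',n}$ be $1$ for a must-link pair, $-1$ for a cannot-link pair, and $0$ otherwise. The constraints are correct, meaning that $y_n=y_{n'}$ in the first case and $y_n\ne y_{n'}$ in the second. They are otherwise arbitrary, and may depend on the responses. Given $\eta\ge0$, the algorithm of~\cite{TG} alternates \eqref{eq:M} with the E-step
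\begin{equation}\label{eq:E}
q_{t,n}(k)\propto\exp\Big(u_{t,n}(k)+\eta\sum_{n'}w_{n,n'}\,q_{t-1,n'}(k)\Big).
\end{equation}
The set $\tilde{\mathcal C}$ of data having a constraint has size $\tilde N_C$, and $\bar N_C:=N-\tilde N_C$. Datum $n$ has $N_{\mathrm{ML},n}$ must-links and $N_{\mathrm{CL},n}$ cannot-links, and $N_{\mathrm{CL},n,\ell}$ of the latter lead to class $\ell$. Define
\[
W_n(\varepsilon):=N_{\mathrm{ML},n}(1-2\varepsilon)-2N_{\mathrm{CL},n}\,\varepsilon+\min_{\ell\ne y_n}N_{\mathrm{CL},n,\ell},
\]
which is zero for $n\notin\tilde{\mathcal C}$.

\subsection{Performance analysis}
The exponents below are those in the supplement of~\cite{TG}, namely
\begin{align*}
D_\gamma&:=\min_{k\ne\ell}\frac1M\sum_m\mu_m\mathrm{KL}\big(\bm\gamma_k^{*(m)}\|\bm\gamma_\ell^{*(m)}\big),&
D_0&:=\min_{n,\,\ell\ne y_n}\ln\frac{\pi^*_{y_n}}{\pi^*_\ell}+\frac{MD_\gamma}2,\\
f_\pi(\varepsilon)&:=2\ln\Big(1-\frac{\varepsilon+1/(2a)}{\rho_\pi}\Big),&
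f_\gamma(\varepsilon)&:=2\ln\Big(1-\frac{\varepsilon+1/(2b)}{\rho_\gamma}\Big).
\end{align*}
As there, fix any tolerances $0<r_k\le\pi_k^*$ and $0<\tau_{k,k'}^{(m)}\le\mu_m\pi_k^*\gamma_{k,k'}^{*(m)}$, and let\footnote{The formula in \cite{TG} has $\ln\rho_\gamma$ in place of $L$, which makes it exceed one, and leaves the index $k'$ unsummed. We treat both as misprints.}
\begin{equation}\label{eq:nu}
\nu:=KNe^{-\frac{MD_\gamma}{33L}}+2\sum_k\exp\Big(\!-\frac{Nr_k^2}{3\pi_k^*}\Big)
+4\!\sum_{m,k,k'}\!\exp\Big(\!-\frac{N(\tau_{k,k'}^{(m)})^2}{3\mu_m\pi_k^*\gamma_{k,k'}^{*(m)}}\Big).
\end{equation}
Equating the exponents in the two sums expresses the tolerances as decreasing functions of $\nu$. The label errors and their total are
\[
\xi_{t,n}:=\max_k|q_{t,n}(k)-\ind(y_n=k)|=\sum_{\ell\ne y_n}q_{t,n}(\ell),\qquad S_t:=\sum_n\xi_{t,n}.
\]
When $m,k,k'$ are fixed, we abbreviate $\gamma_{k,k'}^{(m)}$, $\gamma_{k,k'}^{*(m)}$, $\tau_{k,k'}^{(m)}$, $\beta_{t,k,k'}^{(m)}$, $\bar\beta_{t,k}^{(m)}$ as $\gamma$, $\gamma^*$, $\tau$, $\beta_t$, $\bar\beta_t$. The first theorem describes a single iteration.

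\begin{theorem}\label{thm:step}
With probability at least $1-\nu$, the following holds for all $t\ge1$. If $\varepsilon_\pi,\varepsilon_\gamma,\varepsilon_q$ are any numbers such that $|\E_{t-1}[\pi_k]-\pi_k^*|\le\varepsilon_\pi$ and $|\E_{t-1}[\gamma]-\gamma^*|\le\varepsilon_\gamma$ for all $m,k,k'$, and $\xi_{t-1,n}\le\varepsilon_q$ for $n\in\tilde{\mathcal C}$, then for every $n$
\begin{equation}\label{eq:label}
\xi_{t,n}\le K\exp\big(-D_0-f_\pi(\varepsilon_\pi)-Mf_\gamma(\varepsilon_\gamma)-\eta W_n(\varepsilon_q)\big).
\end{equation}
Moreover, for all $m,k,k'$,
\begin{align}
(N+\bar\alpha_0)\,|\E_t[\pi_k]-\pi_k^*|&\le S_t+Nr_k+|\alpha_{0,k}-\pi_k^*\bar\alpha_0|,\label{eq:pi}\\
|\bar\beta_t-\bar\beta_0-N\mu_m\pi_k^*|&\le S_t+N\tau/\gamma^*,\label{eq:mass}\\
\bar\beta_t\,|\E_t[\gamma]-\gamma^*|&\le S_t+N\tau+|\beta_0-\gamma^*\bar\beta_0|.\label{eq:gamma}
\end{align}
\end{theorem}

Iterating Thm.~\ref{thm:step} gives the main theorem of~\cite{TG}. Its statement involves a constant $D$ and decreasing functions $f_\pi,f_\gamma,g_\pi,g_\gamma$, which it leaves for the proof to specify. The last two are taken here to be
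\begin{equation}\label{eq:g}
g_\pi(\nu):=r_k+\frac{[(\pi_k^*-\rho_\pi)\bar\alpha_0-2\alpha_{0,k}]_+}{N},\quad
g_\gamma(\nu):=\tau+\frac{[(2\gamma^*-1)\bar\beta_0-3\beta_0]_+}{2N}.
\end{equation}

\begin{theorem}[{cf.\ \cite[Thms.~1 and 2]{TG}}]\label{thm:main}
Let the initialization satisfy $\xi_{0,n}\le\varepsilon_{q,0}$, $|\E_0[\pi_k]-\pi_k^*|\le\varepsilon_{\pi,0}$ and $|\E_0[\gamma]-\gamma^*|\le\varepsilon_{\gamma,0}$ for all indices. For $t\ge1$ define
\begin{align*}
\varepsilon_{q,t}&:=K\exp\big(-D-f_\pi(\varepsilon_{\pi,t-1})-Mf_\gamma(\varepsilon_{\gamma,t-1})\big),\\
\tilde\varepsilon_{q,t}&:=\varepsilon_{q,t}\max_{n\in\tilde{\mathcal C}}\exp\big(-\eta W_n(\varepsilon_{q,t-1})\big),\qquad
R_t:=\tilde N_C\tilde\varepsilon_{q,t}+\bar N_C\varepsilon_{q,t},\\
\epsilon_{\pi,k,t}&:=\frac{R_t+Ng_\pi(\nu)+\alpha_{0,k}+\rho_\pi\bar\alpha_0}{N+\bar\alpha_0},\qquad
\varepsilon_{\pi,t}:=\max_k\epsilon_{\pi,k,t},\\
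\epsilon_{\gamma,k,k',t}^{(m)}&:=\frac{2Ng_\gamma(\nu)+2R_t+\beta_0+\bar\beta_0}{N\mu_m\pi_k^*-Ng_\gamma(\nu)/\gamma^*-R_t+\bar\beta_t},\qquad
\varepsilon_{\gamma,t}:=\max_{m,k,k'}\epsilon_{\gamma,k,k',t}^{(m)},
\end{align*}
with $\tilde\varepsilon_{q,t}:=0$ if $\tilde{\mathcal C}$ is empty. Make either of the following choices:
\begin{enumerate}
\item[(a)] $D=D_0$, with $W_n$ evaluated at $\max\{\varepsilon_{q,t-1},\tilde\varepsilon_{q,t-1}\}$ for $t\ge2$;
\item[(b)] $D=\min\{D_0,\,(D_0-\ln(N+\bar\alpha_0))/2\}$, with the recursion as displayed.
\end{enumerate}
Then, with probability at least $1-\nu$, for all $t\ge1$ and all $m,k,k'$,
\begin{gather*}
\xi_{t,n}\le\tilde\varepsilon_{q,t}\ \text{ for }n\in\tilde{\mathcal C},\qquad
\xi_{t,n}\le\varepsilon_{q,t}\ \text{ for }n\notin\tilde{\mathcal C},\\
|\E_t[\pi_k]-\pi_k^*|\le\epsilon_{\pi,k,t},\qquad
|\E_t[\gamma]-\gamma^*|\le\epsilon_{\gamma,k,k',t}^{(m)}.
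\end{gather*}
\end{theorem}
Both proofs are given in full in Appendix~\ref{app:proofs}.

\subsection{Comparison with the original bounds}
Choice (b) gives the inequalities of \cite[Thm.~2]{TG} as printed, for every initialization and every $\eta$. Choice (a) keeps the larger constant $D_0$ of the original supplement. It coincides with the printed recursion as long as $\min_{n\in\tilde{\mathcal C}}W_n\ge0$, which includes the whole regime in which that recursion promises a gain from the constraints at every iteration. Without constraints, (a) is \cite[Thm.~1]{TG}.

The supplement of~\cite{TG} uses $D_0$ with the unmodified recursion even after some $W_n$ has been negative. It also takes $g_\pi=r_k$ and $g_\gamma=\tau$, without the bracketed terms of \eqref{eq:g}. Appendix~\ref{app:examples} shows that each of these three choices can give a false bound. The bracketed terms vanish whenever every prior mean is at least half of the true value.

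\begin{remark}
Three expressions in~\cite{TG} admit two readings, and the stronger one is proved in each case. The maximum in $\tilde\varepsilon_{q,t}$ could run over all data, the minimum in $W_n$ over all classes, and the last term in the denominator of $\epsilon_{\gamma,k,k',t}^{(m)}$ could be $\bar\beta_0$. Each alternative enlarges the bound in question, and the proof applies unchanged. Under the last one, \eqref{eq:mass} and \eqref{eq:gamma} allow $g_\gamma=\tau$ for every prior, and both factors $2$ in the numerator can be dropped.
\end{remark}

\section{Conclusions}
This paper derived the error bounds for constrained variational crowdsourcing from Bernstein's inequality, one estimate of log-odds, and one estimate of weighted counts. The event on which the bounds hold involves only labels and responses. They therefore remain valid when the constraints, the weight $\eta$, and the initialization are chosen after seeing the responses, as in the selection schemes of~\cite{TG}.

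\appendix
\section{Technical proofs}\label{app:proofs}
We use Bernstein's inequality in the following form \cite[Sec.~2.7]{BLM}. If $X_i$ are independent, $|X_i|\le B$, and $\sum_i\E[X_i^2]\le v$, then for $s>0$ and either sign,
\begin{equation}\label{eq:bern}
\prob\Big(\pm\sum_i(X_i-\E[X_i])\ge s\Big)\le\exp\Big(-\frac{s^2}{2v+2Bs/3}\Big).
\end{equation}

\subsection{Supporting lemmata}
Lemma~\ref{lem:event} contains all the probability in the proof, while Lemma~\ref{lem:log} controls the expected logarithms in the E-step.

\begin{lemma}\label{lem:event}
With probability at least $1-\nu$,
\begin{equation}\label{eq:llr}
\sum_{m,k'}\delta_{n,k'}^{(m)}\ln\frac{\gamma_{y_n,k'}^{*(m)}}{\gamma_{\ell,k'}^{*(m)}}\ge\frac{MD_\gamma}2\qquad\text{for all $n$ and $\ell\ne y_n$},
\end{equation}
and $|\sum_n\ind(y_n=k)h_n-Nc|\le Ng$ for all $m,k,k'$ and each of the triples
\begin{equation}\label{eq:triples}
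(h_n,c,g)=(1,\ \pi_k^*,\ r_k),\quad(\bar\delta_n^{(m)},\ \mu_m\pi_k^*,\ \tau/\gamma^*),\quad(\delta_{n,k'}^{(m)}-\gamma^*\bar\delta_n^{(m)},\ 0,\ \tau).
\end{equation}
\end{lemma}
\begin{proof}
Assume $D_\gamma>0$, since otherwise $\nu>1$. Note first that
\begin{equation}\label{eq:elem}
x^2\le(2+L)(e^{-x}-1+x)\qquad\text{for }x\le L.
\end{equation}
For $x\le0$ this follows from $e^{-x}\ge1-x+x^2/2$. For $x\ge0$ it follows from $x^2\le(2+x)(e^{-x}-1+x)$, which is a rearrangement of $\tanh(x/2)\le x/2$.

Condition on $y_n$, and let $X_m$ be the contribution of annotator $m$ to \eqref{eq:llr}. The $X_m$ are independent, $|X_m|\le L$, and $\Delta:=\sum_m\E[X_m]\ge MD_\gamma$. Since $\E[e^{-X_m}]=1-\mu_m+\mu_m\sum_{k'}\gamma_{\ell,k'}^{*(m)}=1$, \eqref{eq:elem} gives $\sum_m\E[X_m^2]\le(2+L)\Delta$. By \eqref{eq:bern},
\[
\prob\Big(\sum_mX_m\le\frac\Delta2\Big)\le\exp\Big(-\frac{\Delta}{16+28L/3}\Big)\le\exp\Big(-\frac{MD_\gamma}{33L}\Big),
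\]
because $L\ge\ln2$ and $16/\ln2+28/3<33$.

For each triple, the variables $\ind(y_n=k)h_n$ are i.i.d., lie in $[-1,1]$, and have mean $c$. Their second moment is at most $p=\pi_k^*$, $\mu_m\pi_k^*$ and $\mu_m\pi_k^*\gamma^*$, respectively. As $g\le p$, \eqref{eq:bern} bounds the failure probability by $2\exp(-Ng^2/(3p))$. For the last two triples $g^2/p\ge\tau^2/(\mu_m\pi_k^*\gamma^*)$, so a union bound gives \eqref{eq:nu}.\qed
\end{proof}

\begin{lemma}\label{lem:log}
Let $\theta$ be a constant, or an entry of a Dirichlet vector of mass $s\ge s_0>0$. If $\theta^*\ge\rho>0$, $|\E[\theta]-\theta^*|\le\varepsilon$, and $x:=(\varepsilon+1/(2s_0))/\rho<1$, then $|\E[\ln\theta]-\ln\theta^*|\le-\ln(1-x)$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $\E[\ln\theta]-\ln\theta^*\le\ln(1+x)\le-\ln(1-x)$. Since $\psi$ is increasing and concave with $\int_z^{z+1}\psi=\ln z$, we have $\psi(z)\le\ln z\le\psi(z+\frac12)$ for $z>0$. As $\E[\theta]-1/(2s)\ge\theta^*(1-x)>0$, it follows that
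\[
\E[\ln\theta]=\psi(s\E[\theta])-\psi(s)\ge\ln\big(\E[\theta]-1/(2s)\big)\ge\ln\theta^*+\ln(1-x).
\]
For constant $\theta$ the last bound is immediate.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}
Work on the event of Lemma~\ref{lem:event}.

\smallskip\noindent\emph{E-step.}
We may assume that $f_\pi(\varepsilon_\pi)$ and $f_\gamma(\varepsilon_\gamma)$ are finite. Fix $\ell\ne y_n$, and consider the log-odds $\ln(q_{t,n}(y_n)/q_{t,n}(\ell))$ given by \eqref{eq:E}. If iterate $t-1$ were replaced by the true parameters and labels, then by \eqref{eq:llr} these log-odds would be at least
\[
D_0+\eta\,(N_{\mathrm{ML},n}+N_{\mathrm{CL},n,\ell}).
\]
Now undo the replacement. By Lemma~\ref{lem:log}, the two logarithms of class probabilities move by at most $-f_\pi(\varepsilon_\pi)/2$ each, and the at most $2M$ logarithms of confusion entries by at most $-f_\gamma(\varepsilon_\gamma)/2$ each. Each constraint at $n$ contributes two label probabilities with weight $\pm\eta$, and each of these moves by at most $\varepsilon_q$. Hence
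\[
-\ln q_{t,n}(\ell)\ge\ln\frac{q_{t,n}(y_n)}{q_{t,n}(\ell)}\ge D_0+f_\pi(\varepsilon_\pi)+Mf_\gamma(\varepsilon_\gamma)+\eta W_n(\varepsilon_q).
\]
Summing $q_{t,n}(\ell)$ over $\ell\ne y_n$ gives \eqref{eq:label}.

\smallskip\noindent\emph{M-step.}
Every triple in \eqref{eq:triples} has $|h_n|\le1$, so Lemma~\ref{lem:event} yields
\[
\Big|\sum_nq_{t,n}(k)h_n-Nc\Big|\le S_t+Ng .
\]
By \eqref{eq:M}, the expression inside the absolute value equals, for the three triples in turn,
\begin{gather*}
(N+\bar\alpha_0)(\E_t[\pi_k]-\pi_k^*)-(\alpha_{0,k}-\pi_k^*\bar\alpha_0),\\
\bar\beta_t-\bar\beta_0-N\mu_m\pi_k^*,\qquad
\bar\beta_t(\E_t[\gamma]-\gamma^*)-(\beta_0-\gamma^*\bar\beta_0).
\end{gather*}
This proves \eqref{eq:pi}, \eqref{eq:mass} and \eqref{eq:gamma}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Use induction on $t$, on the event of Thm.~\ref{thm:step}. Suppose that the errors of iterate $t-1$ are bounded by the numbers at which $f_\pi$, $f_\gamma$ and $W_n$ are evaluated, as is assumed for $t=1$. Since $D\le D_0$, \eqref{eq:label} gives both label bounds, and thus $S_t\le R_t$. Checking both signs inside each absolute value, \eqref{eq:g} gives
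\begin{align*}
Nr_k+|\alpha_{0,k}-\pi_k^*\bar\alpha_0|&\le Ng_\pi(\nu)+\alpha_{0,k}+\rho_\pi\bar\alpha_0,\\
2N\tau+2|\beta_0-\gamma^*\bar\beta_0|&\le2Ng_\gamma(\nu)+\beta_0+\bar\beta_0 .
\end{align*}
The first line and \eqref{eq:pi} give the bound for $\pi_k$. By the second line, the numerator of $\epsilon_{\gamma,k,k',t}^{(m)}$ is at least twice the right side of \eqref{eq:gamma}. Its denominator is at most $2\bar\beta_t$ by \eqref{eq:mass}, so the bound for $\gamma$ follows. This closes the induction under (a).

Under (b), the next step also needs $\xi_{t,n}\le\varepsilon_{q,t}$ for $n\in\tilde{\mathcal C}$. If $\varepsilon_{\pi,t}\ge1$, all later bounds are infinite and nothing remains to be proved. Otherwise $\tilde\varepsilon_{q,t}\le R_t<N+\bar\alpha_0$. Then \eqref{eq:label}, the choice of $D$, and $f_\pi,f_\gamma\le0$ give
$\xi_{t,n}\le e^{D-D_0}\tilde\varepsilon_{q,t}\le e^{D-D_0}(N+\bar\alpha_0)\le e^{-D}\le\varepsilon_{q,t}$.\qed

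\section{Examples for the adjusted constants}\label{app:examples}
This appendix is not used in the proofs. It tests the displayed recursion of Thm.~\ref{thm:main} with $D=D_0$, $g_\pi=r_k$ and $g_\gamma=\tau$.

Let $K=2$, $\bm\pi^*=[0.8,0.2]^\top$, $\rho_\pi=0.2$ and $\rho_\gamma=0.1$. Every annotator always responds, and is correct with probability $0.9$ in each class. Put $\Delta:=MD_\gamma$ and $N:=\lceil e^{\Delta/100}\rceil$. Set all tolerances to $N^{-1/3}$, and all prior parameters to $M$ unless stated otherwise. Start from the true parameters, with $\varepsilon_{\pi,0}=\varepsilon_{\gamma,0}=0$. As $M\to\infty$, we have $\nu\to0$ and $Mf_\gamma(0)\to-5$, so that $\varepsilon_{q,1}=\Theta(e^{-\Delta/2})$. Limits in $M$ are in probability, and use \eqref{eq:label} and the law of large numbers.

\smallskip\noindent\emph{The bracket in $g_\pi$.}
Take no constraints and $\bm\alpha_0=[M,N]^\top$. Then $\E_1[\pi_1]\to0.4$. The error tends to $0.4$, whereas $\epsilon_{\pi,1,1}\to0.1$.

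\smallskip\noindent\emph{The bracket in $g_\gamma$.}
Take no constraints and $\bm\beta_{0,1}^{(1)}=[M,N]^\top$. Then $\bar\beta_{1,1}^{(1)}/N\to1.8$ and $\E_1[\gamma_{1,1}^{(1)}]\to0.72/1.8=0.4$. The error tends to $1/2$, whereas its bound tends to $1/2.6$.

\smallskip\noindent\emph{Negative $W_n$.}
Two of the first three data, say $n$ and $n'$, share a label. Let the only constraint be a must-link between them. With $A:=0.505\Delta$ and $\eta\ge A$, give both the initial error $\varepsilon_{q,0}=1/2+A/(2\eta)$, and initialize the other labels correctly. Then $\eta W_n(\varepsilon_{q,0})=-A$, and the first iterate does not depend on $\eta$. The log-odds of both data are $\Delta-A+o(\Delta)$, so
\[
\varepsilon_{q,1}<\xi_{1,n'}=e^{-0.495\Delta+o(\Delta)}<1/2
\]
with probability tending to one. Also $\tilde\varepsilon_{q,1}=\Theta(e^{0.005\Delta})=o(N)$, so $\varepsilon_{q,2}$ is finite for large $M$, and does not depend on $\eta$. Fix a large $M$ and let $\eta\to\infty$. On the event just displayed,
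\[
\lim\eta^{-1}\ln\xi_{2,n}=2\xi_{1,n'}-1>2\varepsilon_{q,1}-1=\lim\eta^{-1}\ln\tilde\varepsilon_{q,2}.
\]
The sample space is finite, so a single large $\eta$ gives $\xi_{2,n}>\tilde\varepsilon_{q,2}$ throughout this event.

\end{document}
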